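# Precision Limits of Fixed-Point Robustness Verification for Unit-Norm ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness verifiers are designed over the reals, but cryptographic protocols compute in fixed point. Song et al. (2026) run equal-slope CROWN under two-party computation. With $n$ fractional bits, they report an error of $O(L^2)2^{-n}$ on $L$-layer ReLU networks whose weight matrices have $\ell_\infty$ operator norm at most one. Their proof holds the relaxation slopes fixed.

On the same class of networks, we show that the end-to-end error can be $\Omega(\min\{2^{L-n},1\})$ at width four, and that the base 2 is exact. Tighter local relaxations do not remove the linear cost in bits. A verifier bounded by the optimal same-layer $K$-neuron relaxation needs $\Omega(L)$ bits to stay within a small constant of CROWN, at width $O(KL)$.

We then bypass this barrier by moving the ReLU kinks. The resulting verifier is sound, at least as tight as the triangle LP, and $O(L^2)$-Lipschitz in the network and query. For polynomially bounded widths and magnitudes, it can be approximated to any constant accuracy in polynomial time, with $O(\log L)$-bit inputs and intermediate bounds.

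## 1 Introduction

Robustness verification has recently been brought under cryptographic protection. SecureCROWN (Song et al., 2026) evaluates linear bound propagation (LBP) on a secret-shared model and input. PANDA (Zhong et al., 2026) proves LBP certificates in zero knowledge. Both work with quantized numbers, so the required precision affects their cost and their correctness.

One design goal of SecureCROWN is to preserve the decisions of the plaintext verifier. For unit-norm networks, its error analysis suggests that $O(\log L)$ bits suffice. That analysis uses the same slopes in the ideal and fixed-point computations. In an actual run, an error in one layer's bounds changes its slopes, which changes the next layer's bounds.

We determine the cost of this feedback through *(i)* a network on which CROWN loses one bit per layer, with a matching upper bound; *(ii)* a lower bound for all same-layer $K$-neuron relaxations; and *(iii)* a tighter verifier in which the feedback is cancelled.

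The table gives the number of fractional bits beyond $\log_2(1/\kappa)$, for a tolerance $\kappa<2^{-16}$. It concerns unit-norm ReLU networks and $\ell_\infty$ perturbations, with widths and magnitudes polynomial in $L$.

| Goal, up to $\kappa$ | Necessary | Sufficient |
|---|---|---|
| Reproduce equal-slope CROWN | $L-8$ | $L+O(\log L)$ |
| Be as tight as CROWN while bounded by a $K$-neuron relaxation, $K$ fixed | $0.69L-7$ | not studied |
| Be sound and as tight as CROWN and the triangle LP | $\log_2L-1$ | $O(\log L)$ |

These are worst-case results. They do not conflict with the security theorem of Song et al. or with their experiments, which use at most ten layers.

## 2 Related Work

The equal-slope variant of CROWN (Zhang et al., 2018) coincides with Fast-Lin (Weng et al., 2018). Salman et al. (2019) showed that single-neuron verifiers are bounded by the LP built from the triangle relaxation (Ehlers, 2017). Groups of neurons give tighter bounds (Singh et al., 2019; Müller et al., 2022), but remain incomplete (Mao et al., 2024).

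The closest work on stability is by Jovanović et al. (2022). They show that several relaxations are discontinuous, and they measure sensitivity by algebraic degree. They also report that improving one of tightness, continuity and sensitivity tends to harm another. Tang (2022) exhibits relaxation errors that grow or vanish with depth according to the size of the weights. Floating-point attacks on verifiers (Jia and Rinard, 2021; Zombori et al., 2021) concern soundness.

Our positive result borrows two ideas. One is to simplify a network and bound the resulting output error, as in Lahav and Katz (2021). The other is to obtain a Lipschitz function as a penalized supremum (McShane, 1934). That supremum normally ranges over all perturbed instances, and we show that a one-parameter family suffices. We know of no earlier sharp conditioning bound for CROWN, and no earlier efficient verifier that dominates the triangle LP with a polynomial Lipschitz constant.

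## 3 Preliminaries

### 3.1 Local Robustness Verification

Let $\sigma(z)=\max(z,0)$. A network computes $\mathbf z^{(1)}=\mathbf W^{(1)}\mathbf x+\mathbf b^{(1)}$ and $\mathbf z^{(i+1)}=\mathbf W^{(i+1)}\sigma(\mathbf z^{(i)})+\mathbf b^{(i+1)}$. Its scalar output $f=z^{(L)}$ is the classification margin. All norms are $\ell_\infty$ norms or the induced matrix norm.

An *instance* $I$ is a network together with a ball $\mathcal B$ of center $\mathbf x_0$ and radius $\epsilon$. A verifier is *sound* if its value never exceeds $\mathrm{OPT}(I)=\min_{\mathcal B}f$.

**Relaxed Sets.** A relaxation starts from $Z^{(1)}=\mathbf W^{(1)}\mathcal B+\mathbf b^{(1)}$. It turns each $Z^{(i)}$ into a set $Y^{(i)}$ of activations, puts $Z^{(i+1)}=\mathbf W^{(i+1)}Y^{(i)}+\mathbf b^{(i+1)}$, and returns $\min Z^{(L)}$.

**Linear Bound Propagation.** Let $[\ell,u]$ be the range of a neuron over $Z^{(i)}$, extended if necessary to contain $0$. Equal-slope CROWN allows any output $y$ with

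$$\alpha z\le y\le\alpha(z-\ell),\qquad \alpha=\frac{u}{u-\ell},\tag{1}$$

independently for each neuron. If $\ell=u=0$, then $y=0$. Optimizing a linear form over $y$ selects one line per neuron by sign, so the backward pass computes the ranges of these sets exactly. We write $\mathrm{CR}(I)$ for the result, and "CROWN" means this variant throughout.

**Optimal Local Relaxations.** For $K\ge1$, let $Y^{(i)}$ consist of all $\mathbf y$ for which some $\mathbf z\in Z^{(i)}$ satisfies

$$(\mathbf z_S,\mathbf y_S)\in\operatorname{conv}\{(\mathbf v_S,\sigma(\mathbf v_S)):\mathbf v\in Z^{(i)}\}\tag{2}$$

for every set $S$ of at most $K$ neurons of the layer. These sets are convex. We call the result $\mathrm{LP}_K(I)$. The case $K=1$ is the triangle LP with LP-optimal intermediate bounds, and $\mathrm{CR}\le\mathrm{LP}_1\le\mathrm{LP}_K\le\mathrm{OPT}$.

### 3.2 Fixed-Point Arithmetic

The *grid* is $2^{-n}\mathbb Z$. SecureCROWN rounds its inputs and products down to the grid, and adds a constant $\epsilon_s$ to the denominator in (1). When discussing this protocol, we use the assumptions of Song et al. (2026, Appendix B.3): there is no overflow, truncation is an exact floor, and computed slopes lie in $[0,1]$.

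## 4 Problem Formulation

**Instances.** For an integer $M\ge1$, let $\mathcal I_{L,M}$ be the class of $L$-layer instances with

$$\|\mathbf W^{(i)}\|\le1\ \text{ for all }i,\qquad \|\mathbf x_0\|+\epsilon+\sum_i\|\mathbf b^{(i)}\|\le M.$$

Let $d$ be the largest layer dimension, including the input. For two instances with the same architecture, define

$$\operatorname{dist}(I,I')=\|\mathbf x_0-\mathbf x_0'\|+|\epsilon-\epsilon'|+\max_i\big(M\|\mathbf W^{(i)}-\mathbf W'^{(i)}\|+\|\mathbf b^{(i)}-\mathbf b'^{(i)}\|\big).$$

The relaxations above satisfy $|y|\le\max(|\ell|,|u|)$, so all relaxed values lie in $[-M,M]$. The first-layer sets of $I$ and $I'$ are within Hausdorff distance $\operatorname{dist}(I,I')$. In later layers, $\|\mathbf y\|\le M$ implies

$$\|\mathbf W'\mathbf y'+\mathbf b'-\mathbf W\mathbf y-\mathbf b\|\le\|\mathbf y'-\mathbf y\|+\operatorname{dist}(I,I').\tag{3}$$

**Definition 1.** An *$n$-bit verifier* is any function of the instance after all its numbers have been rounded to the grid, either downward or toward zero.

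The definition places no limit on internal computation. We write $I^{[n]}$ for $I$ rounded toward zero. It lies in $\mathcal I_{L,M}$, and $\operatorname{dist}(I,I^{[n]})\le(Md+3)2^{-n}$.

**Design Goals.** **(1) Fidelity** asks that $|V-\mathrm{CR}|\le\kappa$. **(2) Dominance** asks that $V$ be sound and that $V\ge\mathrm{CR}-\kappa$.

## 5 Methodology

### 5.1 Overview

**Challenges.** The networks are 1-Lipschitz, so any amplification must come from the relaxation. An error $e$ can reach a neuron's output twice, once through $z$ and once through $\ell$. A lower bound must keep these two effects aligned over many layers. A stable verifier must cancel one of them and remain sound.

**Our Approach.** For the lower bounds, each stage adds a fresh nonnegative signal, applies a ReLU, and subtracts the signal again. This keeps every stage at the edge of instability. For the stable verifier, we slide the ReLU kink down the line $y=z$, which compensates for the error in $\ell$.

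### 5.2 Amplifier Networks

Let $m=L-2\ge1$, $\mathbf x_0=\mathbf 0$ and $0<\epsilon\le2$. Put $\theta_0=0$. For $1\le k\le m$ and $j=m+1-k$, put

$$\theta_k=\tfrac18\,4^{-\lfloor\log_2j\rfloor},\qquad w_k=1-\theta_k-\theta_{k-1}.$$

Then $\theta_k\ge1/(8j^2)$ and $\sum_k\theta_k\le1/4$, so $\prod_kw_k\ge1/2$.

Layer 1 contains a *seed* $r_0=\sigma(\mu x_*+\beta)$ with its own input $x_*$, where $\mu\in[0,\frac12]$ and $\beta\in[-1,0]$. Its largest value is $\tau=\sigma(\mu\epsilon+\beta)$.

Layer $k$ supplies a nonnegative signal $\xi_k$, and layer $k+1$ holds a copy $q_k$ of it. Layer $k+1$ also contains the *main neuron* $y_k$. We define

$$y_k=\sigma(\theta_k\xi_k-w_kr_{k-1}),\qquad r_k=y_k-\theta_kq_k,\qquad f=\gamma-\tfrac12r_m,\tag{4}$$

where $\gamma\in[0,1]$. For $k\ge1$, the *residual* $r_k$ is a linear form and needs no neuron. The signals are supplied in one of two ways.

**Narrow Network.** There is one further input $x$. The carrier $c=\sigma(x/2+1)$ is copied through all hidden layers, and we put $\tilde x=c-1$. Layer $k$ contains a generator $g_k=\sigma(\tilde x)$, with $g_1=\sigma(x/2)$. Set

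$$\xi_k=\tfrac12g_k-\tfrac14\tilde x,\qquad q_k=\sigma(\xi_k).$$

This network has two inputs and width four. Its parameters do not depend on $\epsilon$.

**Wide Network.** There are $m$ further blocks of $2K$ inputs each. Layer 1 computes a carrier $\sigma(x+\epsilon)\in[0,2\epsilon]$ for each such input $x$. Layer $k+1$ copies blocks $k,\dots,m$. The quantities $\xi_k$ and $q_k$ are the means of block $k$ in layers $k$ and $k+1$, respectively. The width is $2Km+1$.

In both networks, the row of $y_k$ has norm at most $\theta_k+w_k(1+\theta_{k-1})\le1$. Both instances lie in $\mathcal I_{L,L+2}$.

### 5.3 The Shifted Verifier

For $s\ge0$, let

$$\sigma_s(z)=\max(z,-s)=\sigma(z+s)-s.$$

Let $f_t$ be the network that uses $\sigma_{it}$ in hidden layer $i$. It is an ordinary ReLU network with modified biases. Let $T_t(I)$ be its triangle LP value, in which each neuron is relaxed to the convex hull of its graph over its range. Since $|\sigma_s(z)|\le|z|$, relaxed values still lie in $[-M,M]$. Define

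$$V^*(I)=\sup_{t\ge0}\Big[T_t(I)-\tbinom L2t\Big],\qquad\Lambda=\tbinom{L+1}2,\qquad\delta=9Md\,2^{-n}.$$

**Algorithm 1: Shifted verification from $I^{[n]}$**

1. For each $t\in\{\delta,2\delta,\dots\}$ with $t\le M+2\delta$, run the triangle LP on the shifted network, layer by layer. Round every computed bound outward to the grid. Call the resulting lower bound $\widehat T_t$.
2. Return $\widehat V=\max_t\big[\widehat T_t-\binom L2t\big]-\Lambda\delta$.

## 6 Theoretical Analysis

All proofs are in Appendix A. Let $\varphi=(1+\sqrt5)/2$.

**Lower Bounds.** The amplifiers compute nearly constant functions, but their relaxations magnify the seed exponentially.

**Theorem 6.1 (Amplification).** *Both networks satisfy $|f-\gamma|\le\tau$ on $\mathcal B$, and both have $\mathrm{CR}=\gamma$ when $\tau=0$. Put $G_\chi=\min\{2^{-6}\chi^L\tau,\ 2^{-15}\epsilon\}$. The narrow network has $\mathrm{CR}\le\gamma-G_2$, and the wide network has $\mathrm{LP}_K\le\gamma-G_\varphi$.*

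**Corollary 6.2 (Precision).** *Let $L\ge3$ and $n\ge1$. Each of the following occurs on some instance in $\mathcal I_{L,L+2}$.*

*(a) Any given $n$-bit verifier differs from $\mathrm{CR}$ by at least $\min\{2^{L-n-8},2^{-16}\}$, at width four.*

*(b) If $n\ge4\log_2L+6$, then SecureCROWN, under the assumptions of Section 3.2, errs by at least this much on a width-four instance whose numbers all lie on the grid. This holds for any $\epsilon_s$ and any number of Newton–Raphson iterations.*

*(c) Any given $n$-bit verifier that never exceeds $\mathrm{LP}_K$ falls below $\mathrm{CR}$ by at least $\min\{\varphi^L2^{-n-7},2^{-15}\}$, at width at most $2KL$.*

*(d) Any given sound $n$-bit verifier falls below $\mathrm{CR}$ by at least $L2^{-n-1}$.*

For example, take SecureCROWN's $n=26$, with $L=18$ and $\gamma=2^{-16}$. The proof of (b) gives two queries with identical protocol outputs, one of which plaintext CROWN certifies and one of which it does not. Both are in fact robust, so this is a failure of fidelity and not a false certificate.

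*Remark 1.* The effect is not confined to one critical radius. Take the narrow network with $\beta=0$ and a small $\gamma>0$. For $\mu=0$, CROWN certifies every $\epsilon\le2$. For $\mu=2^{-L}$, it certifies no $\epsilon\in[2^{15}\gamma,2]$.

**Error Analysis.** Consider an inexact run that stores bounds and slopes $\hat\alpha\in[0,1]$. It uses the lines $\hat\alpha z$ and $\hat\alpha(z-\hat\ell)$, where $\hat\ell\le0\le\hat u$ are the stored bounds extended to contain $0$. These lines define relaxed sets $\widehat Z^{(i)}$. The run has *local error* $\zeta_i$ at layer $i$ if its stored bounds are within $\zeta_i$ of the exact ranges of $\widehat Z^{(i)}$ and, in hidden layers, $|\hat\alpha(\hat u-\hat\ell)-\hat u|\le\zeta_i$.

**Theorem 6.3 (Matching upper bound).** *For $I,I'\in\mathcal I_{L,M}$, the output of such a run on $I'$ differs from $\mathrm{CR}(I)$ by at most*

$$2^L\operatorname{dist}(I,I')+2\sum_{i=1}^L2^{L-i}\zeta_i.$$

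*In particular, $|\mathrm{CR}(I^{[n]})-\mathrm{CR}(I)|\le(Md+3)2^{L-n}$.*

The fixed-slope analysis of Song et al. controls the error in the stored bounds that enters $\zeta_i$. The constant $\epsilon_s$ contributes at most $\epsilon_s$ to $\zeta_i$. Their analysis omits the factors $2^{L-i}$.

**Stability.** Dominance costs exponentially fewer bits than fidelity to CROWN.

**Theorem 6.4 (A tight and stable verifier).** *On $\mathcal I_{L,M}$, the following hold.*

*(a) $\mathrm{CR}\le\mathrm{LP}_1\le V^*\le\mathrm{OPT}$.*

*(b) $|V^*(I)-V^*(I')|\le\Lambda\operatorname{dist}(I,I')$.*

*(c) Algorithm 1 satisfies $V^*(I)-27L^2Md\,2^{-n}\le\widehat V\le V^*(I)$. Thus $n=\lceil\log_2(27L^2Md/\kappa)\rceil$ gives accuracy $\kappa\in(0,1)$ in time polynomial in $L,d,M$ and $1/\kappa$.*

Here $n$ is the precision of the inputs and stored bounds. The LP solver may use longer numbers internally. When the plaintext slopes are known, as they are to a zero-knowledge prover, no LP is needed.

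**Proposition 6.5 (Rounding certificates).** *Suppose LBP on $I\in\mathcal I_{L,M}$ returns $v$, using chords as upper lines and lower lines $\lambda z$ with any $\lambda\in[0,1]$ per neuron. Assume $L\delta\le M$. Then the shifted network $f_\delta$ of $I^{[n]}$ has a valid two-line relaxation with all coefficients on the grid. Its exact LBP value $v'$ satisfies*

$$v-(L+\Lambda)\delta\le v'-\Lambda\delta\le\mathrm{OPT}(I).$$

## 7 Conclusion

On unit-norm ReLU networks, reproducing CROWN costs one bit per layer. Every verifier bounded by a same-layer $K$-neuron relaxation also needs linearly many bits to keep up with CROWN. Relaxing a slightly shifted network gives a sound, tighter verifier with logarithmic precision.

The $K$-neuron lower bound does not cover branch-and-bound or semidefinite methods. For weights of larger norm, our upper bounds apply after rescaling, which multiplies the errors by the product of the layer norms. Algorithm 1 solves many LPs, and we have not evaluated it experimentally. It remains open whether logarithmic-precision dominance is possible at the cost of one CROWN run when the plaintext slopes are unknown.

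## Appendix A: Detailed Analysis

### A.1 Proof of Theorem 6.1

**The true function.** In both networks $q_k=\xi_k\ge0$; in the narrow one, $\xi_k=|\tilde x|/4$. Since $\sigma$ is 1-Lipschitz, (4) gives $|r_k|\le|r_{k-1}|$. Hence $|f-\gamma|\le\tau$.

**The recurrence.** We find intervals $[-r_k^-,r_k^+]$ of values that the relaxed residual attains, with $r_0^-\ge0$ and $r_0^+=\tau$. At stage $k$, write

$$A=w_kr_{k-1}^-,\quad B=w_kr_{k-1}^+,\quad P=P_k=\frac{\theta_k\epsilon}8,\quad\lambda=\frac P{P+A+B},\quad\alpha=\frac{P+A}{P+A+B}\ge\lambda.$$

The main neuron has pre-activation $p+v$, where $p=\theta_k\xi_k$ and $v=-w_kr_{k-1}$. We will show that

$$r_k^+\ge\lambda(A+B),\qquad r_k^-\ge(\chi^2-\chi)\lambda B.\tag{5}$$

For CROWN on the narrow network, $\chi=2$, so $\chi^2-\chi=2$. For $\mathrm{LP}_K$ on the wide network, $\chi=\varphi$, so $\chi^2-\chi=1$.

**Narrow network.** Here we use the exact relaxed ranges. The seed's range contains $0$ and has maximum $\tau$. The carrier is always active, so each generator has pre-activation range $[-\epsilon/2,\epsilon/2]$. By (1),

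$$g_k=\tfrac12\tilde x+\tfrac14\epsilon\,\omega_k$$

for a fresh free parameter $\omega_k\in[0,1]$. Thus $\xi_k=\epsilon\omega_k/8$, and the copy $q_k$ is exact.

The residual $r_{k-1}$ does not depend on $\omega_k$. Therefore $(p,v)$ ranges over $[0,P]\times[-B,A]$. The main neuron has range $[-B,P+A]$ and slope $\alpha$, so

$$r_k=\alpha v-(1-\alpha)p+\alpha B\,\omega_k',\qquad\omega_k'\in[0,1]\text{ free}.$$

Its maximum is $\alpha(A+B)$. Its minimum is $-\alpha B-(1-\alpha)P=-(\alpha+\lambda)B$. This proves (5).

If $\tau=0$, the same formulas give $r_k=0$ throughout, so $\mathrm{CR}=\gamma$.

**Wide network.** If $\tau=0$, the seed is zero and all other neurons are active, so $\mathrm{CR}=\gamma$.

In general we maintain the following invariant. For every $r\in[-r_k^-,r_k^+]$ and every assignment of values in $[0,2\epsilon]$ to the blocks after $k$, some point of $Y^{(k+1)}$ has residual $r$ and those block values. For $k=0$, this holds with $r_0^-=0$ and $r_0^+=\tau$, using actual network evaluations.

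Assume the invariant for $k-1$. Then $Z^{(k+1)}$ contains every point with arbitrary values in blocks $k,\dots,m$ and main coordinate $p+v$, where $v\in[-B,A]$. Fix the blocks after $k$. We exhibit two feasible points.

For the first, take $p=P$ and $v=-B$, and apply every ReLU exactly. The residual is $-\min(B,P)$, and $\min(B,P)\ge\lambda B$.

For the second, set block $k$ to zero and take $v=A$. Keep the carriers exact, and give the main neuron the output $\alpha(A+B)$. Condition (2) is immediate for groups that omit the main neuron.

Now let $S$ contain the main neuron. At least half of block $k$ lies outside $S$, and those coordinates alone can raise $p$ to $\theta_k\epsilon\ge P$. Hence $Z^{(k+1)}$ has two points that agree with ours on the carriers in $S$, with main coordinates $-B$ and $P+A$. Combine their graph points, with weight $(A+B)/(P+A+B)$ on the second. The result has main pre-activation $A$ and output $\alpha(A+B)$. This verifies (2).

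By convexity, the invariant holds with $r_k^-=\min(B,P)$ and $r_k^+=\alpha(A+B)$. This proves (5).

**Solving the recurrence.** For $\tau=0$, the claimed upper bounds follow from soundness, so let $\tau>0$. Put $\Phi_k=r_k^-+\chi r_k^+$. By (5),

$$\Phi_k\ge\chi\lambda(A+\chi B)=\chi\lambda w_k\Phi_{k-1}.$$

Since $A+B\le w_k\Phi_{k-1}\le\chi(A+B)$, we obtain

$$\frac1{\Phi_k}\le R_k:=\frac1{\chi w_k\Phi_{k-1}}+\frac1{\chi P_k},\qquad\frac1{r_k^+}\le\frac1{A+B}+\frac1{P_k}\le\chi^2R_k.$$

Unroll the first inequality, using $\prod_kw_k\ge1/2$, $\Phi_0\ge\chi\tau$ and $P_{m+1-j}\ge\epsilon/(64j^2)$:

$$\frac1{r_m^+}\le\frac{2\chi}{\chi^m\tau}+\frac{128}\epsilon\,\chi^2\sum_{j\ge1}j^2\chi^{-j}.$$

The quantity $\chi^2\sum_jj^2\chi^{-j}$ equals $24$ for $\chi=2$ and $\varphi^8<47$ for $\chi=\varphi$. With $m=L-2$, this gives

$$\frac1{r_m^+}\le\frac{16}{\chi^L\tau}+\frac{6016}\epsilon.$$

Hence $r_m^+/2\ge\min\{\chi^L\tau/64,\ \epsilon/24064\}\ge G_\chi$. The relaxed output attains $\gamma-r_m^+/2$, which completes the proof. ∎

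### A.2 Proof of Corollary 6.2

**(a) and (c).** Take $\epsilon=1$ and $\beta=0$. Let $I_0$ have $\mu=0$, and let $I_1$ have $\mu=2^{-n-1}$. The two instances have the same encoding, so $V(I_0)=V(I_1)$.

For the narrow network, Theorem 6.1 gives

$$\mathrm{CR}(I_0)-\mathrm{CR}(I_1)\ge\min\{2^{L-n-7},2^{-15}\}.$$

The verifier errs by at least half of this on one instance. For the wide network,

$$V(I_0)=V(I_1)\le\mathrm{LP}_K(I_1)\le\mathrm{CR}(I_0)-\min\{\varphi^L2^{-n-7},2^{-15}\}.$$

**(b).** Use the narrow network with $\mu=\frac12$, $\beta=-\frac12$ and any $\gamma\in[0,1]$ on the grid. View it as a classifier with logits $f$ and $0$. All other parameters are multiples of $2^{-6-4\lfloor\log_2m\rfloor}$, so they lie on the grid.

The radii $1$ and $1+2^{-n}$ give $\tau=0$ and $\tau=2^{-n-1}$. Their plaintext values therefore differ as in (a). It suffices to show that the protocol returns the same value for both.

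In Algorithms 1 and 2 of Song et al., the radius is used only in truncated products $\epsilon\cdot\nu$. Here $\nu$ is the absolute row sum of a computed input-layer coefficient matrix, so it lies on the grid.

Each backward step multiplies by two matrices of norm at most one and truncates twice. At width four, this increases an absolute row sum by at most $8\cdot2^{-n}$. The last step multiplies by $\mathbf W^{(1)}$, which has norm $\frac12$, and truncates once. Consequently

$$0\le\nu\le\tfrac12+4L2^{-n}<1.$$

The product $(1+2^{-n})\nu$ thus rounds down to $\nu$. By induction over the operations, both runs compute identical bounds, slopes and outputs.

**(d).** Take a width-one network with unit weights and $x_0=\epsilon=1$. With zero biases, $\mathrm{OPT}=0$. With all biases equal to $2^{-n-1}$, we have $\mathrm{CR}=L2^{-n-1}$. The encodings agree, so a sound verifier returns at most $0$ on both. ∎

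### A.3 Proof of Theorem 6.3

Regard the two lines in (1) as functions $\underline h,\overline h$ of $(z,\ell,u)$ on the convex cone $\{\ell\le z\le u,\ \ell\le0\le u\}$. They extend continuously by zero to the origin. With $D=u-\ell>0$, their gradients are

$$\nabla\underline h=\Big(\alpha,\ \frac{\alpha z}D,\ \frac{(1-\alpha)z}D\Big),\qquad\nabla\overline h=\Big(\alpha,\ -\frac{\alpha(u-z)}D,\ \frac{(1-\alpha)(z-\ell)}D\Big).$$

Each of $|z|$, $u-z$ and $z-\ell$ is at most $D$. Both gradients therefore have $\ell_1$ norm at most $\alpha+1\le2$, so both functions are 2-Lipschitz.

Let $e_i$ be the Hausdorff distance between $\widehat Z^{(i)}$ and the exact CROWN set $Z^{(i)}$ of $I$. Take a point of each set at distance at most $e_i$, and consider corresponding coordinates $\hat z$ and $z$.

Let $z^\circ$ be the projection of $\hat z$ onto $[\hat\ell,\hat u]$, so $|z^\circ-\hat z|\le\zeta_i$. We compare each stored line with the exact one in three steps.

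1. Replacing $\hat z$ by $z^\circ$ changes its value by at most $\zeta_i$.
2. Replacing $\hat\alpha$ by the exact slope for $[\hat\ell,\hat u]$ changes it by at most $\zeta_i$.
3. Moving from $(z^\circ,\hat\ell,\hat u)$ to $(z,\ell,u)$ changes it by at most $2(e_i+\zeta_i)$.

Match points that lie at the same relative position between the lower and upper lines. This shows that the activation sets are within Hausdorff distance $2e_i+4\zeta_i$. By (3),

$$e_1\le\operatorname{dist}(I,I'),\qquad e_{i+1}\le2e_i+4\zeta_i+\operatorname{dist}(I,I').$$

The output error is at most $e_L+\zeta_L$, and unrolling gives the claim. ∎

### A.4 Proofs of Theorem 6.4 and Proposition 6.5

**Lemma A.1.** *Let $s,e\ge0$. Suppose an affine function $h$ of slope $\alpha\in[0,1]$ satisfies $h\ge\sigma_s$ on $[\ell,u]$. Then $h+(1-\alpha)e\ge\sigma_{s+e}$ on $[\ell-e,u+e]$.*

*Proof.* By convexity, it suffices to check the endpoints. At $u+e$, the left side is

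$$h(u)+e\ge\sigma_s(u)+e\ge\sigma_{s+e}(u+e).$$

At $\ell-e$, it is

$$h(\ell)+(1-2\alpha)e\ge\sigma_s(\ell)-e=\sigma_{s+e}(\ell-e).\qquad∎$$

An input error $e$ contributes $\alpha e$ through the slope, and the new intercept contributes $(1-\alpha)e$. Their sum is $e$, so the error is not amplified.

**Lemma A.2.** *Let $I,I'\in\mathcal I_{L,M}$, let $t,\eta\ge0$, and let $\Delta\ge\operatorname{dist}(I,I')+\eta$. Run the triangle LP on $I'$ with shift parameter $t+\Delta$, moving each computed bound outward by at most $\eta$. The result is at least $T_t(I)-L\Delta$.*

*Proof.* Let $Z'^{(i)}$ be the sets of this run, and let $Z^{(i)}$ be the sets defining $T_t(I)$. We show that every point of $Z'^{(i)}$ is within $i\Delta-\eta$ of $Z^{(i)}$. This holds for $i=1$.

Assume it for $i$, and put $e=i\Delta$ and $s=it$. The two runs use the activations $\sigma_{s+e}$ and $\sigma_s$. Take a feasible pair $(\mathbf z',\mathbf y')$, and choose $\mathbf z\in Z^{(i)}$ within $e$ of $\mathbf z'$.

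Consider one neuron. Let $[\ell,u]$ be its range over $Z^{(i)}$, and let $h$ be the chord of $\sigma_s$ on that range, with slope $\alpha$. If $\ell=u$, take $\alpha=0$. The interval stored by the run on $I'$ lies in $[\ell-e,u+e]$. Lemma A.1 therefore gives

$$y'\le h(z')+(1-\alpha)e\le h(z)+e.$$

On the other side,

$$y'\ge\max(z',-s-e)\ge\sigma_s(z)-e.$$

Thus $y'$ is within $e$ of $[\sigma_s(z),h(z)]$, the interval of outputs allowed at $z$. Projecting each coordinate gives a point $\mathbf y\in Y^{(i)}$ within $e$ of $\mathbf y'$. By (3), the next distance is at most

$$e+\operatorname{dist}(I,I')\le(i+1)\Delta-\eta.$$

Rounding the final bound costs at most a further $\eta$. ∎

**Proof of Theorem 6.4.**

(a) Taking $t=0$ gives $V^*\ge\mathrm{LP}_1$. We have $0\le\sigma-\sigma_s\le s$, and every layer is 1-Lipschitz. Hence

$$|f_t-f|\le\sum_{i<L}it=\tbinom L2t.$$

Since $T_t\le\min_{\mathcal B}f_t$, every term of the supremum is at most $\mathrm{OPT}$.

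(b) Apply Lemma A.2 with $\eta=0$ and $\Delta=\operatorname{dist}(I,I')$. Since $L+\binom L2=\Lambda$,

$$T_{t+\Delta}(I')-\tbinom L2(t+\Delta)\ge T_t(I)-\tbinom L2t-\Lambda\Delta.$$

Take the supremum over $t$, and then exchange $I$ and $I'$.

(c) Outward rounding only enlarges the relaxed sets, so $\widehat T_t\le T_t(I^{[n]})$. By (b),

$$\widehat V\le V^*(I^{[n]})-\Lambda\delta\le V^*(I).$$

For $t\ge M$, every shifted activation is the identity on $[-M,M]$, so $T_t$ is constant. The supremum defining $V^*$ may therefore be restricted to $[0,M]$.

For each $t_0\in[0,M]$, the algorithm tries some $t\in[t_0+\delta,t_0+2\delta]$. Since $\delta\ge\operatorname{dist}(I,I^{[n]})+2^{-n}$, Lemma A.2 applies with $\Delta=t-t_0$ and $\eta=2^{-n}$. It gives

$$\widehat T_t-\tbinom L2t\ge T_{t_0}(I)-\tbinom L2t_0-2\Lambda\delta.$$

Hence $\widehat V\ge V^*(I)-3\Lambda\delta$, and $3\Lambda\delta\le27L^2Md\,2^{-n}$.

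The algorithm solves $O(Ld(M/\delta+1))$ LPs, each with $O(Ld)$ variables and constraints. After clearing the denominator of each chord, all coefficients have $O(n+\log(LMd))$ bits. This proves the running time. ∎

**Proof of Proposition 6.5.** We construct the lines layer by layer. The invariant is that every point of the new relaxed set in layer $i$ is within $e=i\delta$ of the original relaxed set. It holds for $i=1$.

Consider a neuron with original range $[\ell,u]$, chord $h$ of slope $\alpha$, and lower line $\lambda z$. Its new range lies in $[\ell-e,u+e]\subseteq[-2M,2M]$. On this interval,

$$\lambda z-(1-\lambda)e\le\sigma_e(z)\le h(z)+(1-\alpha)e.$$

The left inequality holds because its left side is a convex combination of $z$ and $-e$. The right inequality is Lemma A.1.

Round both slopes to the grid. Then move both intercepts outward by $2M2^{-n}$ and round them outward. The lines remain valid, and each moves by at most $(4M+1)2^{-n}$ on $[-2M,2M]$.

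As in Lemma A.2, every new activation vector is within $e+(4M+1)2^{-n}$ of an originally feasible one. The affine layer adds at most $(Md+3)2^{-n}$. The total increase is at most $\delta$, which proves the invariant. Thus $v'\ge v-L\delta$.

Finally, validity of the lines gives $v'\le\mathrm{OPT}(I^{[n]})+\binom L2\delta$. Applying (3) to the exact networks gives $\mathrm{OPT}(I^{[n]})\le\mathrm{OPT}(I)+L\delta$. Hence $v'-\Lambda\delta\le\mathrm{OPT}(I)$. ∎
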